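# A SHORT PROOF OF THE ORACLE INEQUALITY FOR HADAMARD MANIFOLD-VALUED REGRESSION: RANDOM SIGNS AS A SAMPLE SPLIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalized regression on a Hadamard manifold satisfies a finite-sample oracle inequality under a small-ball condition and geodesic strong convexity (Anonymous, 2027). The original proof uses Gaussian processes, Sudakov minoration, a net, two symmetrization inequalities and the contraction principle. The shortest small-ball arguments we know still need the symmetrization inequalities and contraction. We give a proof that invokes none of these tools. It reads the Rademacher signs as a random split of the sample, chooses an unfavorable function on one part, and evaluates it on the other. The only probabilistic theorem quoted is the bounded differences inequality. The oracle inequality is recovered for every admissible choice of its constants, with a smaller bound on the failure probability.

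## 1 INTRODUCTION

A curve of covariance matrices or of hyperbolic embeddings can be written as the exponential image of a curve in one tangent space. One can then penalize the tangent curve and measure the fit on the manifold. The main theorem of Anonymous (2027, Theorem 3) bounds the tangent error, geodesic error and excess risk of this estimator. We call that work the source paper.

Such bounds rest on a lower estimate for a quadratic process and a deviation estimate for a multiplier process (Mendelson, 2015). The source paper obtains the first by selecting coordinates at the points of a net. Koltchinskii & Mendelson (2015) give a shorter route, through symmetrization and contraction. The second estimate is usually obtained from a ghost sample (Giné & Zinn, 1984). We ask: *can both estimates be read directly from the Rademacher sums that appear in the hypotheses?*

They can. Call an observation a training point if its sign is negative and a test point otherwise. A Rademacher sum is then a test sum minus a training sum. Choose a function that is small on the training points. By independence it behaves typically on the test points, so it can be unusually small in training only if its Rademacher sum is large. The quadratic process involves a nonlinear cutoff, which is the usual reason for contraction. We handle the cutoff by one observation: *moving a point into the training set can only lower the minimizer's value at that point.* Appendix A compares the arguments and credits their ingredients.

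**Contributions.** The proof has three parts:

(i) **a leave-one-out proof of the small-ball bound.** One comparison of two minimizers replaces both symmetrization and contraction (Lemma C.1).

(ii) **a multiplier bound without a ghost sample.** The same split gives the one-sided estimate required, with the original constants (Lemma C.2).

(iii) **the oracle inequality at full strength.** Rescaling turns the two lemmas into an empirical lower bound (Theorem 2), which implies the original statement (Theorem 3). No monotonicity or attainment property of the fixed points is needed.

Sections 2 and 3 give the setting and statements. Appendices B–D contain the complete proof and use no result of the source paper.

## 2 TANGENT-SPACE REGULARIZED REGRESSION

The setting is that of the source paper. Let $\mathcal M$ be a finite-dimensional Hadamard manifold with distance $d$, and write $|\cdot|$ for the length of a tangent vector. Fix $p\in\mathcal M$ and $B>0$. The data $Z_i=(T_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, are independent copies of $Z=(T,Y)\in[0,1]\times\mathcal M$. We write $\mathbb P_n$ for the sample average. For tangent fields and curves, set

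$$\|v\|^2=\mathbb E|v(T)|^2,\qquad \mathsf D^2(\gamma,\gamma')=\mathbb E\,d^2(\gamma(T),\gamma'(T)).$$

The ambient class $\mathcal V_p^B$ consists of the Borel fields $v:[0,1]\to\mathcal T_p\mathcal M$ with $|v(T)|\le B$ almost surely. The curves $\mathsf{Exp}_p\circ v$ take values in the closed ball $\mathcal B(p,B)$, which is geodesically convex. Given a Borel loss $\ell$, let $\mathsf R(v)$ and $\mathsf R_n(v)$ be the expectation and the sample average of $\ell(\mathsf{Exp}_p v(T),Y)$. The oracle $v^\star$ minimizes $\mathsf R$ over $\mathcal V_p^B$, and $\gamma^\star=\mathsf{Exp}_p\circ v^\star$.

For a fixed model $\mathcal V\subseteq\mathcal V_p^B$, a convex penalty $\Omega:\mathcal V\to[0,\infty)$ and $\lambda\ge0$, the estimator is a measurable choice

$$\hat v\in\operatorname*{argmin}_{v\in\mathcal V}\{\mathsf R_n(v)+\lambda\Omega(v)\},\qquad \hat\gamma=\mathsf{Exp}_p\circ\hat v. \tag{1}$$

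**Standing regularity conditions.** We keep the source paper's conventions. Fields are fixed Borel representatives, and the bound $B$ and convexity of the model hold outside one common null set. Suprema and infima of localized empirical processes are almost surely unchanged on passing to a suitable countable subclass.

## 3 ASSUMPTIONS AND MAIN RESULTS

### 3.1 ASSUMPTIONS

The numbering agrees with the source paper.

**Assumption 1 (Responses).** Almost surely $Y$ lies in a bounded, geodesically convex Borel set $\mathcal Y$. Denote by $\mathcal D_B$ the geodesic convex hull of $\mathcal B(p,B)\cup\mathcal Y$.

**Assumption 2 (Curvature).** Sectional curvatures on $\mathcal D_B$ lie in $[-\Lambda_B^2,0]$.

**Assumption 3 (Integrability).** For some $o\in\mathcal D_B$, the variable $\ell(o,Y)$ is integrable.

**Assumption 4 (Strong convexity).** For $y\in\mathcal Y$, the function $\ell(\cdot,y)$ is $C^1$ near $\mathcal D_B$. There is $\mu>0$ such that, for all $q,q'\in\mathcal D_B$ and $y\in\mathcal Y$,

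$$\ell(q',y)\ge\ell(q,y)+\langle\mathsf{grad}\,\ell(\cdot,y)(q),\mathsf{Log}_q q'\rangle+\tfrac\mu2d^2(q,q').$$

**Assumption 5 (Lipschitz loss).** For $y\in\mathcal Y$, the function $\ell(\cdot,y)$ is $L$-Lipschitz on $\mathcal D_B$. Its gradient there is jointly Borel and has length at most $L$.

**Assumption 6 (Model).** The model $\mathcal V$ is convex, is closed for $\|\cdot\|$, and contains the oracle $v^\star$.

**Assumption 7 (Small ball).** Put $\mathcal H=\mathcal V-\mathcal V$. For some $\tau>0$,

$$Q:=\inf_{h\in\mathcal H,\ \|h\|>0}\mathbb P\big[\,|h(T)|\ge\tau\|h\|\,\big]>0,$$

with $Q=1$ if the index set is empty.

Assumptions 3 and 5 make $\mathsf R$ finite on $\mathcal V_p^B$.

### 3.2 NORM EQUIVALENCE

Put $\kappa_B=\sinh(\Lambda_BB)/(\Lambda_BB)\ge1$, read as $1$ if $\Lambda_B=0$. Curvature enters through the following standard comparison, derived in Appendix B.

**Proposition 1 (Norm equivalence).** *Under Assumption 2, if $x,x'\in\mathcal T_p\mathcal M$ have length at most $B$, then*

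$$|x-x'|\le d(\mathsf{Exp}_px,\mathsf{Exp}_px')\le\kappa_B|x-x'|.$$

*Hence $\|v-v^\star\|\le\mathsf D(\mathsf{Exp}_p\circ v,\gamma^\star)\le\kappa_B\|v-v^\star\|$ for $v\in\mathcal V$.*

### 3.3 COMPLEXITY PARAMETERS

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data. Let $(G_h)$ be the isonormal Gaussian process for $\|\cdot\|$, and put $\mathcal H_r=\{h\in\mathcal H:\|h\|=r\}$. With empty suprema equal to zero, define

$$\omega_G(\zeta)=\inf\Big\{r>0:\ \mathbb E\sup_{h\in\mathcal H_r}G_h\le\zeta r\sqrt n\Big\},$$

$$\omega_R(\zeta)=\inf\Big\{r>0:\ \mathbb E\sup_{h\in\mathcal H_r}\Big|\frac1n\sum_i\varepsilon_i|h(T_i)|\Big|\le\zeta r\Big\}.$$

The Gaussian radius is needed only to state the original theorem.

For a curve $\gamma$ and $\theta\in[0,1]$, set

$$\gamma_\theta(t)=\mathsf{Exp}_{\gamma^\star(t)}\big(\theta\,\mathsf{Log}_{\gamma^\star(t)}\gamma(t)\big),\qquad g_\gamma(t,y)=\big\langle\mathsf{grad}\,\ell(\cdot,y)(\gamma^\star(t)),\mathsf{Log}_{\gamma^\star(t)}\gamma(t)\big\rangle.$$

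These definitions give

$$g_{\gamma_\theta}=\theta g_\gamma,\qquad \mathsf D(\gamma_\theta,\gamma^\star)=\theta\,\mathsf D(\gamma,\gamma^\star). \tag{2}$$

Let $\widetilde\Gamma=\{(\mathsf{Exp}_p\circ v)_\theta:v\in\mathcal V,\ \theta\in[0,1]\}$ and $\mathcal G_r=\{g_\gamma:\gamma\in\widetilde\Gamma,\ \mathsf D(\gamma,\gamma^\star)\le r\}$. For $\zeta_3>0$, put $r_0=L/(\zeta_3\sqrt{2n})$. The multiplier radius is

$$\alpha_n^\ell(\zeta_3,\delta)=\max\Big\{r_0,\ \inf\Big\{r>0:\ \mathbb P\Big[\sup_{g\in\mathcal G_r}\Big|\sum_i\varepsilon_ig(Z_i)\Big|\le\zeta_3r^2n\Big]\ge1-\delta\Big\}\Big\}.$$

### 3.4 THE ORACLE INEQUALITY

**Theorem 2 (Lower bound on the empirical excess risk).** *Suppose Assumptions 1–7 hold. For $\delta\in(0,1)$ and $\zeta_3>0$, put*

$$r_1=\max\{\omega_R(\tau Q/16),\ \alpha_n^\ell(\zeta_3,\delta/4)\},\qquad \varkappa_1=\frac{\mu\tau^2Q}{32}-4\zeta_3\kappa_B.$$

*On an event of probability at least $1-\delta-e^{-nQ^2/32}$, every $v\in\mathcal V$ with $\|v-v^\star\|>r_1$ satisfies*

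$$\mathsf R_n(v)-\mathsf R_n(v^\star)\ge\varkappa_1\|v-v^\star\|^2. \tag{3}$$

This implies the source paper's main theorem, which we state with all its original parameters.

**Theorem 3 (Oracle inequality; Anonymous, 2027).** *Suppose Assumptions 1–7 hold. Take $c_0>0$, $c_1>1$, $\delta\in(0,1)$ and $0<\eta<\min\{1,\tau/(4\sqrt2c_0),c_S^2\}$, where $c_S>0$ is the universal Sudakov constant. Put*

$$\zeta_1=\frac{c_0\eta^{3/2}Q^2}{256c_1},\qquad \zeta_2=\frac{c_0\eta Q}{16\sqrt2},\qquad c_{\mathcal A}=\min\Big\{\frac{15}{512},\frac{c_0^2\eta^2}{\tau^2}\Big\},\qquad \varkappa_0=\Big(\frac14-\frac{\sqrt2c_0\eta}{\tau}\Big)\frac{\mu\tau^2Q}{8}.$$

*Fix $0<\zeta_3\le\varkappa_0/(8\kappa_B^2)$ and $\bar r>\max\{\omega_G(\zeta_1),\omega_R(\zeta_2)\}$, and let*

$$\varkappa=\varkappa_0-4\zeta_3\kappa_B^2,\qquad r^\star=\max\{\bar r,\alpha_n^\ell(\zeta_3,\delta/4)\}.$$

*With probability at least $1-\delta-5e^{-c_{\mathcal A}Q^2n}$, for all $\lambda\ge0$ and all minimizers in (1),*

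$$\|\hat v-v^\star\|^2\le\Delta:=(r^\star)^2+\frac\lambda\varkappa\Omega(v^\star), \tag{4}$$

$$\mathsf D^2(\hat\gamma,\gamma^\star)\le\kappa_B^2\Delta,\qquad 0\le\mathsf R(\hat v)-\mathsf R(v^\star)\le L\kappa_B\sqrt\Delta. \tag{5}$$

*On that event, $\|\hat v-v^\star\|>r^\star$ also implies*

$$\varkappa\|\hat v-v^\star\|^2+\lambda\Omega(\hat v)\le\lambda\Omega(v^\star). \tag{6}$$

**Remark 1 (Scope).** The comparison of constants in Appendix D.2 shows that Theorem 2 also contains the source paper's Theorem 2, for every $\zeta_3>0$. The margin $\varkappa_1$ involves $\kappa_B$ in place of $\kappa_B^2$, so it remains positive for a wider range of $\zeta_3$.

## 4 CONCLUSION

The oracle inequality follows from evaluating, on one part of a randomly split sample, a function chosen on the other part. The Gaussian width and the parameters $c_0,c_1,\eta,c_S$ play no role in the argument. The two probabilistic lemmas involve no geometry, so they can also be used in other small-ball analyses.

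# SUPPLEMENTARY MATERIAL

## A RELATED WORK AND SCOPE OF COMPARISON

**The small-ball method.** The division into quadratic and multiplier terms, each with its own radius, follows Mendelson (2015). Its geometric form comes from the source paper, including the hull $\widetilde\Gamma$, the use of ambient optimality and the distance comparison. We keep that reduction and replace the probabilistic argument.

The shortest earlier proof of the quadratic estimate that we know is that of Koltchinskii & Mendelson (2015, Theorem 2.1); see also Mendelson (2015) and Tropp (2014, Proposition 5.1). It introduces a bounded Lipschitz cutoff and applies bounded differences, symmetrization and contraction. Substituting it into the source paper would already remove the net and the Gaussian width, so we take that combination as the benchmark. We borrow from it the use of a cutoff and of bounded differences. Table 1 shows what is saved beyond it.

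Table 1: Ingredients of three proofs of Theorem 3.

| Ingredient | Source paper | With Koltchinskii–Mendelson | This paper |
|---|---|---|---|
| Sudakov minoration, net, coordinate selection | yes | no | no |
| Symmetrization in expectation | yes | yes | no |
| Contraction principle | yes | yes | no |
| Ghost sample for the multiplier term | yes | yes | no |
| Bounded differences and a second-moment tail bound | yes | yes | yes |
| Rauch comparison | yes | yes | yes |

**Leave-one-out comparisons and sample splits.** That an empirical minimizer's loss at a point cannot decrease when the point is left out is a known fact in stability theory (Mukherjee et al., 2006). The link between Rademacher averages and the discrepancy of two half-samples is also known (Bartlett & Mendelson, 2002; Tolstikhin et al., 2015). Averaging over a single sign is the basic step in the inductive proof of contraction (Ledoux & Talagrand, 1991, Theorem 4.12). Lemma C.1 combines these ideas without an induction, and we are not aware of an earlier proof of the small-ball bound along these lines. Lemma C.2 is a one-sample variant of the argument of Giné & Zinn (1984), from which we take the device of fixing a violating function and testing it on independent data.

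## B COMPARISON BETWEEN TANGENT-SPACE AND GEODESIC DISTANCE

We use Rauch's comparison theorem in the following form (Jost, 2008, Corollary 4.6.1, with the Gauss lemma for the radial component). On a Hadamard manifold, for $x,w\in\mathcal T_p\mathcal M$,

$$|w|\le|(\mathrm D_x\mathsf{Exp}_p)w|\le\frac{\sinh(\Lambda|x|)}{\Lambda|x|}\,|w|.$$

The left inequality always holds. The right one holds if sectional curvatures are at least $-\Lambda^2$ along the geodesic from $p$ to $\mathsf{Exp}_px$.

*Proof of Proposition 1.* By the left inequality, the differential of $\mathsf{Log}_p$ has norm at most $1$ everywhere, so $\mathsf{Log}_p$ is $1$-Lipschitz. By the right inequality, the differential of $\mathsf{Exp}_p$ has norm at most $\kappa_B$ on the convex set $\{|x|\le B\}$, so $\mathsf{Exp}_p$ is $\kappa_B$-Lipschitz there. Squaring and integrating in time gives the second assertion. □

## C CONCENTRATION AND EMPIRICAL PROCESS TOOLS

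In this appendix $Z,Z_1,\dots,Z_n$ are i.i.d. in any measurable space. The training set $S=\{i:\varepsilon_i=-1\}$ is a uniform random subset of $[n]$, independent of the data.

We quote the bounded differences inequality (Boucheron et al., 2013, Theorem 6.2). If changing one observation changes $M=M(Z_1,\dots,Z_n)$ by at most $1/n$, then $\mathbb P[M<\mathbb EM-x]\le e^{-2nx^2}$ for $x>0$.

**Lemma C.1 (Quadratic term).** *Let $\mathcal F$ be a countable class of nonnegative integrable functions, and let $Q>0$. Suppose that*

$$\mathbb P[f(Z)\ge1]\ge Q\quad\text{for all }f\in\mathcal F,\qquad W:=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(Z_i)\le\frac Q{16}.$$

*Then, with probability at least $1-e^{-nQ^2/32}$, every $f\in\mathcal F$ satisfies $\mathbb P_nf^2\ge Q/16$.*

*Proof.* We may assume $\mathcal F$ is finite, since the failure event is an increasing union of the failure events of finite subclasses. Let $\psi(x)=x^2/(1+x^2)$. On $[0,\infty)$ this function is strictly increasing and $1$-Lipschitz, with $0\le\psi(x)\le\min\{1,x^2\}$ and $\psi(1)=1/2$. Put $M=\min_{f}\mathbb P_n\psi(f)$.

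For $I\subseteq[n]$, let $f_I$ be the first minimizer of $\sum_{j\in I}\psi(f(Z_j))$ in a fixed ordering of $\mathcal F$. Fix $i$ and set

$$a=f_{S\setminus\{i\}}(Z_i),\qquad b=f_{S\cup\{i\}}(Z_i).$$

Compared with $f_{S\setminus\{i\}}$, the function $f_{S\cup\{i\}}$ has no smaller cost on $S\setminus\{i\}$ and no larger cost on $S\cup\{i\}$. Hence $\psi(b)\le\psi(a)$. It follows that $b\le a$, and therefore $\psi(a)\le\psi(b)+a-b$.

Neither $a$ nor $b$ depends on $\varepsilon_i$. The value $f_S(Z_i)$ equals $a$ if $\varepsilon_i=1$ and $b$ if $\varepsilon_i=-1$. Averaging over this sign gives

$$\mathbb E\big[\mathbf 1_{\{i\in S\}}\psi(f_S(Z_i))+\varepsilon_if_S(Z_i)\big]=\tfrac12\mathbb E[\psi(b)+a-b]\ge\tfrac12\mathbb E\psi(a)\ge\frac Q4. \tag{7}$$

The last step holds because $f_{S\setminus\{i\}}$ is independent of $Z_i$, so that $\mathbb P[a\ge1]\ge Q$.

Sum (7) over $i$. The first terms add up to $\min_f\sum_{i\in S}\psi(f(Z_i))\le nM$, and the second terms have total expectation at most $nW$. Thus $\mathbb EM\ge Q/4-W\ge3Q/16$. Bounded differences with $x=Q/8$ gives $M\ge Q/16$ with the stated probability. Finally, $\mathbb P_nf^2\ge M$ for every $f$. □

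The next proof uses an elementary case of Cantelli's inequality:

$$\mathbb EX\ge0,\quad \operatorname{Var}X\le c^2,\quad c\ge0\quad\Longrightarrow\quad\mathbb P[X\ge-c]\ge\tfrac12. \tag{8}$$

For $c>0$, apply Markov's inequality at level $4c^2$ to $(\mathbb EX-X+c)^2$, whose mean is at most $2c^2$. The case $c=0$ is immediate.

**Lemma C.2 (Multiplier term).** *Let $\mathcal G$ be a countable class of functions with $\mathbb Eg(Z)\ge0$ and $\operatorname{Var}g(Z)\le\sigma^2$. For $t>0$,*

$$\mathbb P\Big[\exists g\in\mathcal G:\ \sum_ig(Z_i)<-2t-\sigma\sqrt{2n}\Big]\le4\,\mathbb P\Big[\exists g\in\mathcal G:\ \sum_i\varepsilon_ig(Z_i)>t\Big].$$

*Proof.* Call the two events $E$ and $F$. For $I\subseteq[n]$, let $E_I$ be the event that some $g$ satisfies

$$\sum_{i\in I}g(Z_i)<-t-\sigma\sqrt{|I^c|}.$$

Since $\sqrt{|I|}+\sqrt{|I^c|}\le\sqrt{2n}$, we have $E\subseteq E_I\cup E_{I^c}$.

On $E_I$, choose the first such $g$. It depends only on the observations in $I$. By (8), conditionally on those observations, $\sum_{i\in I^c}g(Z_i)\ge-\sigma\sqrt{|I^c|}$ with probability at least $1/2$. In that case the sum over $I^c$ exceeds the sum over $I$ by more than $t$. Hence $\mathbb P[E_I]\le2\,\mathbb P[F\mid S=I]$, and

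$$\mathbb P[E]\le2\,\mathbb P[F\mid S=I]+2\,\mathbb P[F\mid S=I^c].$$

Average over all $I$. □

## D PROOFS OF THE MAIN RESULTS

### D.1 Empirical lower bound: proof of Theorem 2

For $v\in\mathcal V$, write $\gamma=\mathsf{Exp}_p\circ v$ and $u=\|v-v^\star\|$. Assumption 4 and Proposition 1 give, almost surely for all $v$,

$$\mathsf R_n(v)-\mathsf R_n(v^\star)\ge\frac\mu2\,\mathbb P_n|v-v^\star|^2+\mathbb P_ng_\gamma. \tag{9}$$

Fix $r>r_1$. By the definition of an infimum, there are $\rho,s\in(0,r)$ such that

$$\mathbb E\sup_{h\in\mathcal H_\rho}\Big|\frac1n\sum_i\varepsilon_i|h(T_i)|\Big|\le\frac{\tau Q\rho}{16},\qquad \mathbb P\Big[\sup_{g\in\mathcal G_s}\Big|\sum_i\varepsilon_ig(Z_i)\Big|>\zeta_3s^2n\Big]\le\frac\delta4.$$

Both bounds pass to the countable subclasses provided by the regularity conditions. We estimate the two terms of (9) uniformly over $u\ge r$. We may assume some $v$ has $u\ge r$, as otherwise there is nothing to estimate.

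**Quadratic term.** If $u\ge r$, convexity of $\mathcal V$ gives $(\rho/u)(v-v^\star)\in\mathcal H_\rho$. Apply Lemma C.1 to $\{|h|/(\tau\rho):h\in\mathcal H_\rho\}$ and rescale. With probability at least $1-e^{-nQ^2/32}$,

$$\mathbb P_n|v-v^\star|^2\ge\frac{\tau^2Q}{16}\,u^2\qquad\text{whenever }u\ge r. \tag{10}$$

**Multiplier term.** Each $\gamma_\theta$ takes values in the convex ball $\mathcal B(p,B)$. Optimality of $v^\star$ in the ambient class therefore gives

$$\mathbb E\,\frac{\ell(\gamma_\theta(T),Y)-\ell(\gamma^\star(T),Y)}{\theta}\ge0.$$

The quotient is bounded by $2LB$ in absolute value and tends to $g_\gamma(Z)$ as $\theta\downarrow0$. Thus $\mathbb Eg_\gamma\ge0$, and by (2) every member of $\mathcal G_s$ has nonnegative mean. By the gradient bound, each has second moment at most $L^2s^2$.

Apply Lemma C.2 with $\sigma=Ls$ and $t=\zeta_3s^2n$. With probability at least $1-\delta$,

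$$\mathbb P_ng\ge-2\zeta_3s^2-Ls\sqrt{2/n}=-2\zeta_3(s+r_0)\,s\qquad\text{for all }g\in\mathcal G_s.$$

If $u\ge r$, then $D:=\mathsf D(\gamma,\gamma^\star)$ satisfies $s<u\le D\le\kappa_Bu$. By (2), $(s/D)g_\gamma\in\mathcal G_s$. Since also $r_0\le u$, on the same event

$$\mathbb P_ng_\gamma\ge-2\zeta_3(s+r_0)D\ge-4\zeta_3\kappa_Bu^2\qquad\text{whenever }u\ge r. \tag{11}$$

**Combining the terms.** By (9)–(11), inequality (3) holds for all $u\ge r$ on an event $\mathcal A_r$ of probability at least $1-\delta-e^{-nQ^2/32}$. The event that $\mathcal A_{r_1+1/k}$ occurs for infinitely many $k$ has at least this probability. On it, (3) holds for all $u>r_1$. □

### D.2 Oracle inequality: proof of Theorem 3

The restriction on $\eta$ gives $\zeta_2<\tau Q/128$. Since $\omega_R$ is nonincreasing, $r_1\le r^\star$. Next, $0<\varkappa_0<\mu\tau^2Q/32$ and $\kappa_B\ge1$ give $\varkappa_1\ge\varkappa$, and the restriction on $\zeta_3$ gives $\varkappa>0$. Finally, $c_{\mathcal A}\le15/512<1/32$. The event of Theorem 2 therefore has the required probability, and it does not depend on $\lambda$.

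Work on this event. If $\|\hat v-v^\star\|\le r^\star$, then (4) is immediate. Otherwise, (3) and comparison with $v^\star$ in (1) give

$$\varkappa\|\hat v-v^\star\|^2\le\mathsf R_n(\hat v)-\mathsf R_n(v^\star)\le\lambda\Omega(v^\star)-\lambda\Omega(\hat v).$$

This is (6), and it implies (4) because $\Omega\ge0$. Proposition 1 then gives $\mathsf D(\hat\gamma,\gamma^\star)\le\kappa_B\sqrt\Delta$. Optimality of $v^\star$, Assumption 5 and Cauchy–Schwarz give

$$0\le\mathsf R(\hat v)-\mathsf R(v^\star)\le L\,\mathsf D(\hat\gamma,\gamma^\star)\le L\kappa_B\sqrt\Delta,$$

which completes (5). □
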